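\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf From Surplus to Saturation:\\ How Much Majority Data Is as Good as\\ Knowing Its Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When one of two samples is scarce and the other is abundant, the best one can hope for is to test as if the abundant population were known. We determine how much majority data this takes. Suppose that $n$ observations suffice to test goodness of fit to any known distribution on $N$ points, against the alternatives that a given class of classifiers can distinguish from it. We show that $O(n^2\log(2+N/n^2))$ majority observations then yield a two-sample test with the same $n$ minority observations, the same finite-sample level, and an arbitrarily small loss in power and separation. The test is a black-box reduction that processes balanced blocks of the majority sample in sequence. It extends to arbitrary metrics and convex models. We prove that the bound is sharp up to constants whenever $n$ and $N/n^2$ are large. The transition is abrupt for some classes: a squared logarithmic factor below the threshold, order $n^2$ minority observations are needed. Finally, we exhibit classes for which our test needs polynomially many blocks, while merging blockwise classifier $p$-values needs exponentially many.
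\end{abstract}

\section{Introduction}

Many comparisons involve a small sample that is hard to enlarge and a reference sample that is comparatively cheap. Patients with a rare disease are compared with healthy controls, suspicious transactions with ordinary ones, and experimental measurements with simulations. In each case the investigator must decide how many reference observations are worth collecting.

In two-sample testing there is a natural benchmark for this decision. No amount of majority data can be more useful than exact knowledge of the majority distribution, which turns the problem into a goodness-of-fit test. We call a test with this knowledge an \emph{oracle}. We say that the majority sample has \emph{saturated} once a two-sample test matches the oracle's uniform power guarantee. For graphs, text or digital images, the number $N$ of possible observations is exponential in the size of one observation. Estimating the majority distribution takes order $N$ observations, so it is unclear whether saturation occurs at any feasible sample size.

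Classifier two-sample tests are a standard tool for such data (Lopez-Paz and Oquab, 2017; Kim et al., 2021; Gerber et al., 2023). Zhou and Yu (2026) adapt them to severe imbalance. Their procedure, IAD-C2ST, cuts the majority sample into balanced blocks, trains one classifier per block, and merges the resulting $p$-values by a rule for exchangeable inputs (Gasparin et al., 2025). Their experiments show power increasing with the surplus. Their theory gives asymptotic validity and consistency, but does not quantify this gain. For prediction the surplus can be worthless, since undersampling is minimax optimal in certain nonparametric classification problems (Chatterji et al., 2022).

For testing, the saturation point is known in particular problems. Under a fixed total variation separation on $N$ points, a majority sample of size $m\ge n$ requires a minority sample of size $n\asymp\max\{\sqrt N,N/\sqrt m\}$ (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). Saturation thus occurs at $m\asymp N\asymp n^2$. See Diakonikolas et al.\ (2021) for small error probabilities and Kumar et al.\ (2026) for a related problem with two reference samples. For smooth densities, balanced samples already attain the oracle rate (Gerber and Polyanskiy, 2022). For a general class of classifiers with VC dimension $V$, the oracle sample size lies between the orders $\sqrt V$ and $V$ (Bun et al., 2026). Uniform convergence gives a two-sample test with $O(V)$ observations from each population, which can be the square of what the oracle needs. To our knowledge, no earlier work determines how much majority data removes this loss.

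This paper does so. Our key idea is to use each majority block as a mock minority sample. If the oracle for a candidate reference distribution rejects these blocks too often, its rejections show how to improve the candidate. We need only a reference that passes its own test, and such a reference is much easier to find than an accurate estimate. The main contributions are as follows.

\begin{enumerate}[leftmargin=*]
\item \textbf{A reduction from two-sample testing to goodness of fit.} Given any family of goodness-of-fit tests and any pilot distribution $\mu$, we construct a two-sample test with finite-sample level. It inherits the power of the family once the imbalance ratio $m/n$ exceeds a constant multiple of $1+n\KL(P_Y\|\mu)$, where $P_Y$ is the majority distribution. No minority observation is spent on training.

\item \textbf{The sharp saturation point.} In the worst case over classes of classifiers, saturation occurs at
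\[
m\asymp n^2\log(N/n^2).
\]
For graphs on $v$ labelled vertices, $O(n^2v^2)$ majority graphs therefore always suffice. The matching lower bound holds for every test. It also shows that, for some classes, a somewhat smaller surplus gives no reduction in the order of the minority sample size.

\item \textbf{A separation from $p$-value merging.} There are classes for which our test needs polynomially many blocks, while merging valid blockwise $p$-values needs exponentially many, whatever the backbone classifier.
\end{enumerate}

Several ingredients have precedents. Reweighting a distribution until it fools a distinguisher is a form of boosting (Trevisan et al., 2009; Vadhan and Zheng, 2013). Forecasts that pass tests depending on the forecast itself were studied by Sandroni (2003) and Dwork et al.\ (2021). Our update averages predictive densities as in Yang and Barron (1999). The scale $n^2\log N$ is suggested by correlation rounding (Raghavendra and Tan, 2012), in which conditioning on some variables makes others nearly independent. The lower bound hides polynomial curves as in secret sharing (Shamir, 1979).

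Section~\ref{sec:methods} describes the test, Section~\ref{sec:theory} states its properties and the lower bounds, and Section~\ref{sec:discussion} concludes. All proofs are in the Appendices.

\section{Methods}\label{sec:methods}

Let $\Omega$ be a finite or countable set. We observe independent samples $X\sim P_X^n$ and $Y\sim P_Y^m$ and test
\[
H_0:P_X=P_Y\qquad\text{against}\qquad H_1:P_X\ne P_Y .
\]
A test is a $[0,1]$-valued function giving the probability of rejection. It has level $\alpha$ if its expectation is at most $\alpha$ for every pair in $H_0$. We write $Pf$ for the expectation of $f$ under $P$. For a class $\F$ of classifiers $f:\Omega\to\{0,1\}$, let
\[
\Delta_\F(P,R)=\sup_{f\in\F}|Pf-Rf| .
\]
The optimal averaged class-wise error over $\F$ and its complements is $(1-\Delta_\F(P_X,P_Y))/2$.

Throughout, we fix error probabilities $\alpha,\beta>0$ and a tolerance $\delta>0$ with $\alpha+\beta+2\delta<1$. A \emph{model} $\M$ is a nonempty convex set of distributions on $\Omega$ that is closed in total variation.

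\begin{definition}[Reference Tests and Oracles]
A \emph{family of reference tests} on $\M$ assigns to each $R\in\M$ a test $\psi_R:\Omega^n\to[0,1]$ with $R^n\psi_R\le\alpha$. It is an \emph{$(n,\eps)$-oracle} for a pseudometric $d$ if, in addition,
\[
P^n\psi_R\ge1-\beta\qquad\text{for all }P,R\in\M\text{ with }d(P,R)\ge\eps .
\]
If no model is named, $\M$ consists of all distributions. An oracle for $\F$ is an oracle for $\Delta_\F$.
\end{definition}

Thus $\F$ has an $(n,\eps)$-oracle exactly when its minimax goodness-of-fit sample size at separation $\eps$ is at most $n$. No regularity of the map $R\mapsto\psi_R$ is assumed.

\subsection{The Impact of an Unknown Majority Distribution}

The obvious approach is to estimate $P_Y$ by some $R$ and apply $\psi_R$ to $X$. However, the level of $\psi_R$ is guaranteed under $R^n$, whereas $X\sim P_Y^n$ under $H_0$. If $R$ is the empirical distribution, the oracle may reject whenever it sees a new point, and on a large space this can happen almost always. Recalibrating the test restores its level but may remove all its power.

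What we need is a reference $R$ for which $P_Y^n\psi_R$ is at most slightly larger than $\alpha$. The difficulty is that each change in $R$ may produce an entirely different test.

\subsection{A Sequential Block Test}

The procedure takes a family of reference tests on $\M$ and a pilot distribution $\mu$. Let $\Pi R$ minimize $\KL(R'\|R)$ over $R'\in\M$. By Csisz\'ar (1975, Theorems 2.1 and 2.2), the minimizer exists whenever the infimum is finite, and
\begin{equation}\label{eq:proj}
\KL(P\|\Pi R)\le\KL(P\|R)\qquad\text{for every }P\in\M .
\end{equation}
If the infimum is infinite, let $\Pi R$ be a fixed member of $\M$. Put $\eta=\alpha\delta/24$ and $T=\lfloor m/(3n)\rfloor$, and assume $T\ge1$. From the majority sample form three disjoint groups, each consisting of $T$ blocks of size $n$.

\paragraph{Step 1. (Training the reference against its own test.)}
Start from $R_1=\Pi\mu$. For $t=1,\dots,T$, define a function on $\Omega^n$ by
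\[
W=1+\eta\,(\psi_{R_t}-R_t^n\psi_{R_t}).
\]
Let $W_i(x_1,\dots,x_i)$ be its expectation when the last $n-i$ arguments are drawn independently from $R_t$. Thus $W_0=1$ and $W_n=W$. If $(y_1,\dots,y_n)$ is the $t$-th block of the first group, set
\begin{equation}\label{eq:update}
\widetilde R_t(z)=R_t(z)\cdot\frac1n\sum_{i=1}^n
\frac{W_i(y_1,\dots,y_{i-1},z)}{W_{i-1}(y_1,\dots,y_{i-1})},
\qquad R_{t+1}=\Pi\widetilde R_t .
\end{equation}
Each ratio is positive and has mean one under $z\sim R_t$, so $\widetilde R_t$ is a distribution.

\paragraph{Step 2. (Selecting a reference.)}
Let $\widehat R$ be the member of $R_1,\dots,R_T$ whose test has the smallest average over the second group of blocks, with ties broken by index.

\paragraph{Step 3. (Calibrating the test.)}
Let $\overline\psi$ be the average of $\psi_{\widehat R}$ over $T+1$ blocks, namely the third group and the minority sample $X$. Reject $H_0$ with probability
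\begin{equation}\label{eq:test}
\varphi=\psi_{\widehat R}(X)\,\frac{\alpha}{\max\{\alpha,\overline\psi\}} .
\end{equation}

\section{Theoretical Properties}\label{sec:theory}

The letters $C$ and $c$ denote positive constants that depend only on $(\alpha,\beta,\delta)$. From Theorem~\ref{thm:lower} onward they may also depend on $\eps$. They never depend on the sample space, the class or the sample sizes.

\begin{theorem}[Size and Inheritance of Power]\label{thm:main}
The test \eqref{eq:test} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item It has level $\alpha$.
\item Suppose that $P_Y\in\M$ and
\begin{equation}\label{eq:blocks}
m/n\ \ge\ C\{1+n\KL(P_Y\|\mu)\}.
\end{equation}
Then there is an event, determined by $Y$ and of probability at least $1-\delta/4$, on which $P_Y^n\psi_{\widehat R}\le\alpha+\delta$ and $\varphi\ge(1-\delta/4)\,\psi_{\widehat R}(X)$ for every value of $X$.
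\item Suppose, in addition, that the reference tests form an $(n,\eps)$-oracle for $d$ on $\M$. Then the power is at least $1-\beta-\delta/2$ for every $P_X\in\M$ with $d(P_X,P_Y)\ge2\eps$.
\end{enumerate}
\end{theorem}

The term $n\KL(P_Y\|\mu)$ in \eqref{eq:blocks} is the error of the pilot, in nats, on a single block. It need not be known. The pilot may be a generative model fitted to other data, and it need not be consistent. On a finite space, a simple pilot gives a guarantee for every majority distribution.

\begin{theorem}[Saturation of the Majority Sample]\label{thm:upper}
Let $|\Omega|=N$ and
\[
m\ge Cn^2\log(2+N/n^2).
\]
\begin{enumerate}[label=(\roman*)]
\item If a pseudometric $d$ has an $(n,\eps)$-oracle, there is a level-$\alpha$ test with sample sizes $(n,m)$ and power at least $1-\beta-\delta$ whenever $d(P_X,P_Y)\ge2\eps$.
\item If a class of classifiers $\F$ has an $(n,\eps)$-oracle with $\eps\le1/2$, the same holds whenever $\Delta_\F(P_X,P_Y)\ge(1+\delta)\eps$.
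\end{enumerate}
\end{theorem}

A class with an $(n,\eps)$-oracle has VC dimension $O(n^2)$; see Lemma~\ref{lem:vc}. Hence $O(n^2)$ majority observations already estimate $P_Yf$ uniformly over $\F$, and one might expect the logarithm to be unnecessary. The next theorem shows that it is necessary, even if the two-sample test receives more minority observations than the oracle.

\begin{theorem}[Lower Bound for All Tests]\label{thm:lower}
Fix $\eps\in(0,1/4]$. Let $n_0,n,N$ be positive integers with $n_0\le n\le cn_0^2$. Put
\[
\kappa=\log(2n/n_0),\qquad b=\log(N/n_0^2),
\]
and suppose $b\ge C\kappa^2$. There is a class $\F$ on $N$ points that has an $(n_0,\eps)$-oracle and the following property. If
\[
m\le c\,n_0^2\,b/\kappa^2,
\]
then every level-$\alpha$ test with sample sizes $(n,m)$ has power at most $\alpha+\delta$ at some pair with $\Delta_\F(P_X,P_Y)\ge1/2$.
\end{theorem}

Let $m^*(n,N)$ be the smallest $m$ for which the conclusion of Theorem~\ref{thm:upper}(ii) holds for every class on $N$ points with an $(n,\eps)$-oracle. Taking $n=n_0$ in Theorem~\ref{thm:lower} and recalling that $\alpha+\delta<1-\beta-\delta$, we obtain the following.

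\begin{corollary}[The Saturation Point]
For fixed $\eps\in(0,1/4]$, all $n\ge C$ and all $N\ge Cn^2$,
\[
c\,n^2\log(N/n^2)\ \le\ m^*(n,N)\ \le\ C\,n^2\log(N/n^2).
\]
\end{corollary}

\begin{remark}[An abrupt transition]
By Lemma~\ref{lem:vc} and uniform convergence, $Cn_0^2$ observations from each population suffice for any class with an $(n_0,\eps)$-oracle. Now apply Theorem~\ref{thm:lower} with $n=\lfloor cn_0^2\rfloor$. For the resulting class, the required minority sample size remains of order $n_0^2$ until $m$ reaches order $n_0^2b/\log^2n_0$. By Theorem~\ref{thm:upper}, it is at most $n_0$ once $m\ge Cn_0^2b$.
\end{remark}

\begin{remark}[Sharpness in the pilot error]
The majority distributions in the proof of Theorem~\ref{thm:lower} satisfy $\KL(P_Y\|\mu)\le b$ for one known $\mu$. The linear dependence on the pilot error in \eqref{eq:blocks} is therefore optimal once that error exceeds a constant.
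\end{remark}

Our test carries information from each block to the next. We finally compare it with procedures that fit the blocks separately.

\begin{definition}[Merged Blockwise Test]
Split both samples into training and held-out parts, and divide the majority training part into $Q$ blocks of a common size at most $2n$. Apply one learning algorithm, with independent random seeds, to each block together with the minority training part. This gives classifiers $\widehat f_1,\dots,\widehat f_Q$, which need not belong to $\F$. Let $p_q$ be a fixed function of the two held-out error counts of $\widehat f_q$ that is a valid $p$-value whenever $P_X\widehat f_q=P_Y\widehat f_q$. Reject if $g(p_1,\dots,p_Q)\le\alpha$, where $g$ maps every exchangeable vector of valid $p$-values to a valid $p$-value.
\end{definition}

This includes IAD-C2ST with equal blocks and with exact $p$-values, such as Fisher's, in place of the normal approximation. It does not include the representation-amortized variant of Zhou and Yu (2026), whose encoder sees the whole majority training sample.

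\begin{theorem}[Limits of Blockwise Merging]\label{thm:merge}
Fix $\eps\in(0,1/4]$, and let $n\ge C$ and $C\log^2n\le b\le n^2$. There is a class $\F$ on at most $n^2e^b$ points that has an $(n,\eps)$-oracle and the following property. Every merged blockwise test with $n$ minority observations and $Q\le e^{c\sqrt b}$ blocks has power at most $\alpha+\delta$ at some pair with $\Delta_\F(P_X,P_Y)\ge1/2$. This holds however large the held-out majority sample is.
\end{theorem}

For the same class, Theorem~\ref{thm:upper} needs only $O(nb)$ blocks. At $b=n^2$, the comparison is between $O(n^3)$ blocks and $e^{cn}$ blocks.

\section{Conclusion and Discussion}\label{sec:discussion}

A majority sample can replace exact knowledge of its distribution. The imbalance ratio required is at most a constant times the number of bits needed to record the minority sample, and the worst-case ratio is of exact order $n\log(N/n^2)$. Balanced blocks suffice to attain this when each is used to correct a common reference.

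These results concern sample size. The update \eqref{eq:update} can be expensive to compute, and we have not optimized constants or studied numerical performance. The lower bounds use specially constructed classes, and familiar classes may saturate earlier. When $n/n_0$ diverges, we do not know whether the factor $\kappa^2$ in Theorem~\ref{thm:lower} can be removed.

\appendix

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:upper}}

Write $a_t=P_Y^n\psi_{R_t}$ and $\Phi_t=\KL(P_Y\|R_t)$. Both are determined by the first $t-1$ training blocks. Let $\E_t$ denote expectation conditional on those blocks.

\begin{lemma}[Progress from One Block]\label{lem:progress}
If $P_Y\in\M$ and $\KL(P_Y\|\mu)<\infty$, then
\[
\E_t(\Phi_t-\Phi_{t+1})\ \ge\ \frac{\eta(a_t-\alpha)-\eta^2}{n}.
\]
\end{lemma}

\begin{proof}
The ratios in \eqref{eq:update} lie in $[1/3,3]$, so by \eqref{eq:proj} every $\Phi_t$ is finite. By \eqref{eq:proj} and concavity of the logarithm,
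\[
\Phi_t-\Phi_{t+1}\ge\sum_zP_Y(z)\log\frac{\widetilde R_t(z)}{R_t(z)}
\ge\frac1n\sum_{i=1}^n\sum_zP_Y(z)\log\frac{W_i(y_1,\dots,y_{i-1},z)}{W_{i-1}(y_1,\dots,y_{i-1})}.
\]
The observation $y_i$ has law $P_Y$ and is independent of its predecessors. After taking $\E_t$, we may therefore replace $z$ by $y_i$ in the $i$-th term. The sum telescopes, giving $\E_t(\Phi_t-\Phi_{t+1})\ge n^{-1}P_Y^n\log W$. Finally, $|W-1|\le\eta\le1/2$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Hence
\[
P_Y^n\log W\ge\eta(a_t-R_t^n\psi_{R_t})-\eta^2\ge\eta(a_t-\alpha)-\eta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Condition on the first two groups, which fixes $\widehat R$. Under $H_0$ the $T+1$ blocks in Step 3 are exchangeable, and $\overline\psi$ is symmetric in them. Thus
\[
\E\varphi=\E\frac{\alpha\,\overline\psi}{\max\{\alpha,\overline\psi\}}\le\alpha .
\]

(ii) Let $\sigma$ be the first $t\le T$ with $a_t\le\alpha+2\eta$, and let $\sigma=T+1$ if there is none. For $t\le T$, the event $\{\sigma>t\}$ is determined by the first $t-1$ blocks. On that event the bound in Lemma~\ref{lem:progress} is at least $\eta^2/n$. Therefore
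\[
\KL(P_Y\|\mu)\ge\E(\Phi_1-\Phi_\sigma)
=\E\sum_{t=1}^T\mathbf 1\{\sigma>t\}(\Phi_t-\Phi_{t+1})
\ge\frac{T\eta^2}{n}\,\bbP(\sigma>T).
\]
Let $\mathcal G$ be the event that all of the following hold:
\begin{itemize}
\item $\sigma\le T$;
\item for every $t\le T$, the average of $\psi_{R_t}$ over the second group is within $\eta$ of $a_t$;
\item the average of $\psi_{\widehat R}$ over the third group is at most $P_Y^n\psi_{\widehat R}+\eta$.
\end{itemize}
Hoeffding's inequality, applied conditionally on the earlier groups, gives
\[
\bbP(\mathcal G^c)\le\frac{n\KL(P_Y\|\mu)}{T\eta^2}+(2T+1)e^{-2T\eta^2}.
\]
If the constant in \eqref{eq:blocks} is large enough, this is at most $\delta/4$, and also $T\ge1/\eta$. On $\mathcal G$,
\[
P_Y^n\psi_{\widehat R}\le\min_{t\le T}a_t+2\eta\le\alpha+4\eta\le\alpha+\delta .
\]
Moreover, $\overline\psi\le\alpha+5\eta+1/T\le\alpha(1+\delta/4)$ for every $X$. The claim about $\varphi$ follows from \eqref{eq:test}.

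(iii) On $\mathcal G$ we have $P_Y^n\psi_{\widehat R}<1-\beta$, so the oracle property forces $d(P_Y,\widehat R)<\eps$. Then $d(P_X,\widehat R)\ge\eps$, and hence $P_X^n\psi_{\widehat R}\ge1-\beta$. Since $X$ is independent of $Y$, the power is at least $(1-\delta/4)^2(1-\beta)\ge1-\beta-\delta/2$.
\end{proof}

The next lemma is the standard lower bound of Paninski (2008), applied to a shattered set.

\begin{lemma}\label{lem:vc}
Suppose that $\F$ contains a nonconstant classifier, has VC dimension $V$, and has an $(n,\eps)$-oracle with $\eps\le1/2$. Then $V+1\le Cn^2\eps^4$.
\end{lemma}

\begin{proof}
Take $2j$ shattered points, or take $j=1$ and two points separated by a classifier. Let $R$ be uniform on them, and group them into $j$ pairs. For $s\in\{\pm1\}^j$, let $P_s$ give masses $(1\pm2\eps s_i)/(2j)$ to the $i$-th pair. Then $\Delta_\F(P_s,R)=\eps$. For independent uniform $s$ and $s'$,
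\[
1+\chi^2(\E P_s^n\,\|\,R^n)=\E\bigl(1+4\eps^2\langle s,s'\rangle/j\bigr)^n\le\exp(8n^2\eps^4/j).
\]
The oracle shows that the total variation distance between $\E P_s^n$ and $R^n$ exceeds $\delta$. The left side is thus at least $1+4\delta^2$, and $j\le Cn^2\eps^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set aside $m'=\lfloor m/2\rfloor\ge n^2$ majority observations. Let $S_z$ count those equal to $z$, and take $\mu(z)=(S_z+1)/(m'+N)$. For $P_Y(z)>0$, the binomial distribution satisfies $\E(S_z+1)^{-1}\le\{(m'+1)P_Y(z)\}^{-1}$. By Jensen's inequality,
\[
\E\,\KL(P_Y\|\mu)\le\log\E\sum_z\frac{P_Y(z)^2}{\mu(z)}
\le\log\frac{m'+N}{m'+1}\le\log(1+N/n^2).
\]
By Markov's inequality, the remaining $m-m'$ observations satisfy \eqref{eq:blocks} with probability at least $1-\delta/4$. Part (i) follows from Theorem~\ref{thm:main}, applied conditionally on the observations set aside.

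For (ii), we may assume that $\F$ contains a nonconstant classifier. Let $\widehat P$ be the empirical distribution of the observations set aside. The VC uniform convergence bound (Vershynin, 2018, Theorem 8.3.23) and Lemma~\ref{lem:vc} give
\[
\E\,\Delta_\F(\widehat P,P_Y)\le C\sqrt{(V+1)/m'}\le\delta^2\eps/8,
\]
provided the constant in the theorem is large enough. With probability at least $1-\delta/4$, the model
\[
\M=\{R:\Delta_\F(R,\widehat P)\le\delta\eps/2\}
\]
therefore contains $P_Y$. Run the test on the remaining observations with this model and the pilot $\mu$. It has level $\alpha$ in all cases. If $P_Y\in\M$ and $\Delta_\F(P_X,P_Y)\ge(1+\delta)\eps$, every $R\in\M$ satisfies $\Delta_\F(P_X,R)\ge\eps$, so $P_X^n\psi_R\ge1-\beta$. When \eqref{eq:blocks} also holds, Theorem~\ref{thm:main}(ii) gives conditional power at least $1-\beta-\delta/2$. The two exceptional events have total probability at most $\delta/2$.
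\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Each classifier will be a union of curves, and the points of each curve will be pairwise orthogonal. Where the reference distribution is diffuse, an oracle can look for orthogonal pairs. Where it is concentrated, few curves are relevant, and the oracle can look for pairs on the same curve. We defeat both approaches by building $P_Y$ from mutually orthogonal curves, each sampled too rarely to be identified.

\subsection{Construction of the Class}

Let $k\ge1$, $r\ge30$ and $L\ge2$ be integers. Choose a prime $p\in[2^r,2^{r+1}]$, and put
\[
\ell=100r,\qquad D=100\ell L,\qquad h=p^{3D/2}.
\]
Note that $p\ge\ell$. Equip $U=\mathbb F_p^D\times\mathbb F_p^D$ with the nondegenerate alternating form
\[
\omega((u,v),(u',v'))=u\cdot v'-u'\cdot v .
\]
A \emph{frame} is a sequence of linearly independent vectors that are pairwise orthogonal under $\omega$. A frame of length $j<D$ can be extended by one vector in exactly
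\[
A_j=p^{2D-j}-p^j
\]
ways, since the new vector must be orthogonal to its span and lie outside that span. We have $p^{2D-j-1}\le A_j\le p^{2D}$.

A \emph{curve} is a frame $\Gamma=(v_0,\dots,v_{\ell-1})$. Its \emph{points} are $\Gamma(z)=\sum_iz^iv_i$ for $z\in\mathbb F_p$. For any $\ell$ distinct parameters, the map $\Gamma\mapsto(\Gamma(z_1),\dots,\Gamma(z_\ell))$ is a span-preserving bijection on frames of length $\ell$, because a Vandermonde matrix is invertible. In particular, a curve has $p$ distinct nonzero points. In set operations we identify a curve with its points. A curve is \emph{rich} for $H\subseteq U$ if it has at least $\ell$ points in $H$.

\begin{lemma}\label{lem:family}
There are a family $\B$ of curves and a number $\rho>0$ with the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item For every $H\subseteq U$ of size $h$, fewer than $h$ curves in $\B$ are rich for $H$.
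\item Every nonempty collection of at most $h$ curves in $\B$ has a member with fewer than $2\ell$ points on the other members.
\item Let $\mathbf u$ be a frame of length $j\le(L-1)\ell$. Let $0\le a\le r$, let $z_1,\dots,z_a$ be distinct parameters, and suppose that $(\mathbf u,x_1,\dots,x_a)$ is a frame. Count the $\Gamma\in\B$ for which $(\mathbf u,\Gamma)$ is a frame and $\Gamma(z_i)=x_i$ for all $i$. This count lies between $1-1/p$ and $1+1/p$ times $\rho A_{j+a}\cdots A_{j+\ell-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=p^{4Dr}$, and include each curve independently with probability $\rho=M/(A_0\cdots A_{\ell-1})\le1$. If $|H|\le ph$, the fraction of all curves that are rich for $H$ is at most
\[
\binom p\ell\Bigl(\frac{ph}{p^{2D-\ell}}\Bigr)^{\ell}
\le p^{(2+\ell-D/2)\ell}\le p^{-D\ell/4}=p^{-25Dr}.
\]
The expected number of included curves that are rich for $H$ is thus at most $\theta=p^{-21Dr}$. The expected number of sets of $s$ such curves is at most $\theta^s$. Hence (P1) fails with probability at most $(p^{2D}\theta)^h<1/4$.

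Suppose that (P2) fails for some collection. For each member $\Gamma$, fix $2\ell$ of its points that lie on other members, and designate one other member through each of these points. Colour the members red or blue independently and uniformly. The number of fixed points of $\Gamma$ whose designated curve is blue has a distribution symmetric about $\ell$, and is independent of the colour of $\Gamma$. So with probability at least $1/4$, the curve $\Gamma$ is red and rich for the union of the blue curves. Some colouring makes this true of at least a quarter of the collection. Consequently, for some $1\le s\le h$, the family $\B$ contains $s$ curves and $\lceil s/4\rceil$ further curves that are rich for their union. That union has at most $ph$ points. The expected number of such configurations is at most
\[
\sum_{s\ge1}M^s\theta^{s/4}\le\sum_{s\ge1}p^{-Drs}<1/4 .
\]

For (P3), the Vandermonde bijection shows that exactly $A_{j+a}\cdots A_{j+\ell-1}$ curves meet the stated conditions. The number included is binomial, with mean at least
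\[
Mp^{-2D\ell}\,p^{(2D-\ell L)(\ell-a)}\ge Mp^{-2Dr-\ell^2L}=p^{Dr}.
\]
There are at most $p^{4D^2}$ choices of the data in (P3). By the multiplicative Chernoff bound, (P3) fails with probability at most $2p^{4D^2}\exp(-p^{Dr-2}/3)<1/4$. All three properties therefore hold with positive probability.
\end{proof}

Let $\Omega$ consist of $k$ disjoint copies $U_1,\dots,U_k$ of $U$, called \emph{cells}, and any finite number of additional points. Let $\F$ consist of the indicators of the sets $\Gamma_1\cup\dots\cup\Gamma_k$, where $\Gamma_j$ is a curve of $\B$ placed in $U_j$. Since $\log p\le r$, the number of points in the cells is
\begin{equation}\label{eq:size}
kp^{2D}\le k\exp(2\cdot10^4\,r^2L).
\end{equation}

\subsection{Testing against a Known Distribution}

We use the following known result. At fixed error probabilities and fixed total variation separation, goodness of fit to any known distribution on $S$ points can be tested with $O(\sqrt S)$ observations (Valiant and Valiant, 2017; Diakonikolas and Kane, 2016). For a symmetric relation $G$, a \emph{clique} is a set $K$ with $K\times K\subseteq G$.

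\begin{lemma}\label{lem:tests}
For $\xi,\gamma\in(0,1)$ there are $C',c'>0$ such that the following holds. Let $s\ge1$ be an integer and $R$ a known distribution on a finite set. With at most $C'\sqrt s$ observations and both error probabilities at most $\gamma$, one can test $R$ against either of these alternatives:
\begin{enumerate}[label=(\alph*)]
\item all $P$ that give mass at least $\xi$ to a union of at most $s$ cliques of $G$, where $G$ is a known symmetric relation with $R^2(G)\le c'/s$;
\item all $P$ with $|P(S)-R(S)|\ge\xi$ for some set $S$ of at most $s$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $\nu=\lceil C_0\sqrt s\rceil$ observations, and reject if two of them are related by $G$. Under an alternative, at least $\xi\nu/2$ observations fall in the union of the cliques, except with probability $e^{-\xi\nu/8}$. Assign each point of the union to one clique containing it. The probability that $u$ independent draws from a distribution on $s$ labels are all distinct is largest for the uniform distribution, and is at most $e^{-u(u-1)/(2s)}$. So the power is at least $1-\gamma$ if $C_0$ is large enough. The size is at most $\nu^2c'/s$, which is at most $\gamma$ if $c'$ is small enough.

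(b) Choose $c''\le\xi/4$ such that (a) holds with constant $c''$ and parameters $(\xi/2,\gamma/2)$. Call $x$ light if $R(x)\le c''/s$. At most $s/c''$ points are not light. Run two tests, each with errors at most $\gamma/2$, and reject if either does. The first merges all light points into one and tests goodness of fit at total variation separation $\xi/2$. The second is the test in (a) for $G=\{(x,x):x\text{ light}\}$, which satisfies $R^2(G)\le c''/s$.

If $P$ and $R$ differ by at least $\xi/2$ on the nonlight part of $S$, the first test applies. Otherwise they differ by at least $\xi/2$ on the light part. That part has $R$-mass at most $\xi/4$, so it has $P$-mass at least $\xi/2$, and the second test applies.
\end{proof}

\begin{lemma}\label{lem:oracle}
There are $C_1\ge1$ and $r_0\ge30$, depending only on $(\alpha,\beta,\eps)$, such that for $r\ge r_0$ the class $\F$ has an oracle at separation $\eps$ using at most $C_1\sqrt{kr}$ observations.
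\end{lemma}

\begin{proof}
Fix any $R$ on $\Omega$, and put $w_j=R(U_j)$. Let $H_j$ consist of $h$ points of largest mass in $U_j$. Every other point of $U_j$ has mass at most $w_j/h$. By (P1), fewer than $h$ curves of $\B$ are rich for $H_j$. Using (P2), remove these curves one at a time, always choosing one with fewer than $2\ell$ points on the other remaining curves. Call the rest of its points its \emph{core}. The cores are pairwise disjoint and are determined by $R$.

Any set $\Gamma_1\cup\dots\cup\Gamma_k$ in the class now splits into three disjoint parts:
\begin{itemize}
\item $F_1$, the union of the cores of those $\Gamma_j$ that are rich for $H_j$;
\item $F_2$, the union of $\Gamma_j\setminus H_j$ over those $\Gamma_j$ that are not rich for $H_j$;
\item $F_3$, the remaining points, of which there are at most $2\ell k$.
\end{itemize}
If $\Delta_\F(P,R)\ge\eps$, then $|P(F_i)-R(F_i)|\ge\eps/3$ for some classifier and some $i$. We give one test for each $i$, using Lemma~\ref{lem:tests} with $\xi=\eps/3$ and $\gamma=\min\{\alpha,\beta\}/3$. The oracle rejects if any of the three does.

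For $F_1$, contract every core to a single point and apply part (b) with $s=k$. For $F_3$, apply part (b) with $s=2\ell k$.

For $F_2$, note that $R(F_2)\le\sum_jpw_j/h\le1/p<\eps/3$ when $r_0$ is large. It therefore suffices to detect $P(F_2)\ge\eps/3$. We first bound the probability of an orthogonal pair. With $\zeta=e^{2\pi\mathrm i/p}$,
\[
\mathbf 1\{\omega(x,x')=0\}=\frac1p\sum_{a\in\mathbb F_p}\zeta^{a\omega(x,x')}.
\]
For $a\ne0$, the matrix $(\zeta^{a\omega(x,x')})_{x,x'\in U}$ has orthogonal rows of length $p^D$, so its operator norm is $p^D$. Hence
\begin{equation}\label{eq:mixing}
\sum_{x,x'\in U_j\setminus H_j}R(x)R(x')\mathbf 1\{\omega(x,x')=0\}
\le\frac{w_j^2}{p}+p^D\,\frac{w_j^2}{h}\le\frac{2w_j^2}{p}.
\end{equation}
As in the splitting method of Diakonikolas and Kane (2016), give each observation in $U_j$ an independent uniform tag from a set of size $t_j=\lfloor kw_j\rfloor+1$. Let $G$ relate two tagged points if they lie in the same set $U_j\setminus H_j$, have the same tag, and are orthogonal. By \eqref{eq:mixing}, the probability of $G$ under the null is at most $\sum_j2w_j^2/(pt_j)\le2/(pk)$. The tagged version of $F_2$ is a union of at most $\sum_jt_j\le2k$ cliques. Part (a) with $s=2k$ thus applies once $p\ge4/c'$, which holds when $r_0$ is large.
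\end{proof}

\subsection{Testing against a Sampled Distribution}

Call $(\Gamma^1,\dots,\Gamma^L)\in\B^L$ \emph{compatible} if the concatenation of the curves is a frame. Such tuples exist by (P3) with $a=0$, and their curves are disjoint by linear independence. Independently in each cell $U_j$, draw a uniformly random compatible tuple $(\Gamma_j^1,\dots,\Gamma_j^L)$. Let $P_Y$ be uniform on the union of these $kL$ curves.

Under the \emph{null prior}, set $P_X=P_Y$. Under the \emph{alternative prior}, choose one of the $L$ curves in each cell, independently and uniformly, and let $P_X$ be uniform on their union. The indicator $f$ of this union belongs to $\F$, and $P_Xf-P_Yf=1-1/L\ge1/2$.

\begin{lemma}\label{lem:hidden}
Draw a uniformly random compatible tuple, and condition on its curves outside a set $I$ of indices. For each $i\in I$, evaluate $\Gamma^i$ at a fixed list of at most $r$ distinct parameters. The resulting list of vectors is within total variation distance $2|I|/p$ of the uniform distribution on lists of the same length that extend the conditioned curves to a frame.
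\end{lemma}

\begin{proof}
Every possible outcome is such an extension. Fix any extension $\mathbf x$, and count the compatible tuples that produce it by choosing the curves with indices in $I$ one at a time. When choosing $\Gamma^i$, let $\mathbf u$ consist of the conditioned curves, the curves already chosen, and the prescribed values of the curves to be chosen later. Its length is at most $(L-1)\ell$. By induction, $\mathbf u$ and the prescribed values of $\Gamma^i$ together form a frame. The choice must take those values and make $(\mathbf u,\Gamma^i)$ a frame. These conditions, imposed at every step, are also sufficient for compatibility.

By (P3), the total count lies between $(1-1/p)^{|I|}$ and $(1+1/p)^{|I|}$ times a number that does not depend on $\mathbf x$. The probability of $\mathbf x$ is therefore at least its uniform probability multiplied by
\[
\Bigl(\frac{1-1/p}{1+1/p}\Bigr)^{|I|}\ge1-\frac{2|I|}p.\qedhere
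\]
\end{proof}

\begin{lemma}\label{lem:tv}
If $n\le kr/20$ and $m\le krL/20$, the laws of $(X,Y)$ under the two priors are within total variation distance $3(n^2/k)\,2^{-r/3}$.
\end{lemma}

\begin{proof}
Give each observation three independent uniform labels: a cell $j$, an index $i\in\{1,\dots,L\}$ and a parameter $z\in\mathbb F_p$. Under the null prior, the observation is $\Gamma_j^i(z)$. To obtain the alternative prior, make one change: every minority observation uses the index of the first minority observation in its cell. Given the cell labels, these first indices are independent and uniform, so this produces the correct law.

Call a cell \emph{crowded} if it contains at least two minority observations. In all other cells the two constructions agree. In a crowded cell, let $I$ be the set of original index labels of its minority observations. Call an observation in that cell \emph{relevant} if its original index belongs to $I$. Say that the labels are \emph{good} if, in every crowded cell,
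\begin{enumerate}[label=(\alph*)]
\item there are at most $r/2$ minority observations;
\item each index in $I$ carries at most $r/2$ majority observations;
\item the relevant observations have distinct parameters.
\end{enumerate}

The expected number of ordered pairs of minority observations sharing a cell is at most $n^2/k$. This also bounds the expected number of crowded cells. Condition on a given pair sharing a cell. The number of further minority observations in that cell is binomial with mean at most $r/20$. So is the number of majority observations with the same cell and index as the first member of the pair. Such a binomial variable is at least $r/3$ with probability at most $(3e/20)^{r/3}\le2^{-r/3}$. Since $r/2-2\ge r/3$, a union bound over ordered pairs shows that (a) or (b) fails with probability at most $2(n^2/k)2^{-r/3}$.

When (a) and (b) hold, a crowded cell has at most $r/2+r^2/4\le r^2/2$ relevant observations. The parameters are independent of the other labels, so (c) fails in that cell with probability at most $r^4/(8p)$.

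Now fix good labels. In each crowded cell, condition also on the curves outside $I$. Their law is the same in both constructions, and they determine all observations in the cell that are not relevant. In either construction, each curve with index in $I$ is evaluated at no more than $r$ parameters, all distinct. By Lemma~\ref{lem:hidden}, the two laws of the relevant observations are within $4|I|/p\le2r/p$ of each other. The cells are independent given the labels. Altogether the distance is at most
\[
\frac{n^2}{k}\Bigl(2\cdot2^{-r/3}+\frac{r^4}{8p}+\frac{2r}p\Bigr)\le\frac{3n^2}{k}\,2^{-r/3},
\]
where we used $p\ge2^r$ and $r^4\le2^{2r/3}$ for $r\ge30$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $r=\lceil C_2\kappa\rceil$. Since $\kappa\ge\log2$ and $n/n_0\le e^\kappa$, a large enough constant $C_2$ ensures that $r\ge r_0$ and
\[
6C_1^2\,r\,(n/n_0)^2\,2^{-r/3}\le\delta .
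\]
Set
\[
k=\Bigl\lfloor\frac{n_0^2}{C_1^2r}\Bigr\rfloor,\qquad
L=\Bigl\lfloor\frac{b}{2\cdot10^4\,r^2}\Bigr\rfloor .
\]
The assumption $n\le cn_0^2$ gives $n_0\ge(n/n_0)/c\ge\kappa/c$. For small $c$ we thus have $k\ge1$, and hence $kr\ge n_0^2/(2C_1^2)$. For large $C$ we have $L\ge2$. By \eqref{eq:size}, the cells contain at most $n_0^2e^b=N$ points, and we add points until $|\Omega|=N$.

Lemma~\ref{lem:oracle} provides an $(n_0,\eps)$-oracle. For small $c$, the assumptions of the theorem imply $n\le kr/20$ and $m\le krL/20$. By Lemma~\ref{lem:tv} and the choice of $r$, the two laws of the data are within total variation distance $\delta$. A level-$\alpha$ test therefore has average power at most $\alpha+\delta$ under the alternative prior. Every pair in the support of that prior has $\Delta_\F(P_X,P_Y)\ge1/2$, which proves the theorem. Each such pair also has $\KL(P_Y\|\mu)\le2D\log p\le b$ when $\mu$ is uniform on the cells.
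\end{proof}

\section{Proof of Theorem \ref{thm:merge}}

Use the construction of Appendix~\ref{app:lower} with
\[
L=2,\qquad r=\lfloor\sqrt b/200\rfloor,\qquad k=\lfloor n^2/(C_1^2r)\rfloor .
\]
For large $C$ we have $r\ge r_0$, $k\ge1$ and $kr/20\ge2n+2$. By \eqref{eq:size} and Lemma~\ref{lem:oracle}, the class lives on at most $n^2e^b$ points and has an $(n,\eps)$-oracle. Lemma~\ref{lem:tv} applies to sample sizes $(n+2,2n+2)$ and bounds the total variation distance by $\tau=3(n+2)^22^{-r/3}$.

Fix $q$, and draw fresh observations $X',X''$ from $P_X$ and $Y',Y''$ from $P_Y$. The variable
\[
\bigl(\widehat f_q(X')-\widehat f_q(Y')\bigr)\bigl(\widehat f_q(X'')-\widehat f_q(Y'')\bigr)
\]
takes values in $[-1,1]$. It depends only on a random seed, at most $n+2$ minority observations and at most $2n+2$ majority observations. Its expectation is $\E(P_X\widehat f_q-P_Y\widehat f_q)^2$, which is zero under the null prior. From now on we work under the alternative prior, where this expectation is therefore at most $2\tau$.

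Given the two distributions and $\widehat f_q$, the held-out counts are independent binomial variables. Replacing $P_X\widehat f_q$ by $P_Y\widehat f_q$ changes their law by at most $n|P_X\widehat f_q-P_Y\widehat f_q|$ in total variation, and makes $p_q$ valid. Hence
\[
\bbP(p_q\le t)\le t+\tau'\quad\text{for all }t\in[0,1],\qquad\text{where }\tau'=n\sqrt{2\tau}.
\]
Since $b\ge C\log^2n$, we have $\tau'\le\delta e^{-c\sqrt b}$ for large $C$ and small $c$.

The vector $(p_1,\dots,p_Q)$ is exchangeable, because permuting the blocks and their seeds preserves the joint law. Define $p_q'=1$ if $p_q$ falls in the lowest $\tau'$ fraction of its marginal distribution, using independent randomization at an atom. Otherwise let $p_q'=p_q$. The new vector is exchangeable, and for $t<1$,
\[
\bbP(p_q'\le t)=\max\{0,\bbP(p_q\le t)-\tau'\}\le t .
\]
Thus $g(p_1',\dots,p_Q')$ is a valid $p$-value. The two vectors differ with probability at most $Q\tau'\le\delta$. The average power of the test under the alternative prior is therefore at most $\alpha+\delta$. \qed

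\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bhattacharya, B. B. and Valiant, G. (2015). Testing closeness with unequal sized samples. \emph{NeurIPS}. arXiv:1504.04599.
\item Bun, M., Desai, R. and Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
\item Chatterji, N. S., Haque, S. and Hashimoto, T. (2022). Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability} 3, 146--158.
\item Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J. and Price, E. (2021). Optimal testing of discrete distributions with high probability. \emph{STOC}. arXiv:2009.06540.
\item Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}. arXiv:1601.05557.
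\item Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N. and Yona, G. (2021). Outcome indistinguishability. \emph{STOC}.
\item Gasparin, M., Wang, R. and Ramdas, A. (2025). Combining exchangeable $p$-values. \emph{Proceedings of the National Academy of Sciences} 122.
\item Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.
\item Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.
\item Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. \emph{Annals of Statistics} 49, 411--434.
\item Kumar, G., Pote, Y. and Scarlett, J. (2026). Asymmetric likelihood-free hypothesis testing. arXiv:2610.29798.
\item Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. \emph{ICLR}.
\item Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory} 54, 4750--4755.
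\item Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.
\item Sandroni, A. (2003). The reproducible properties of correct forecasts. \emph{International Journal of Game Theory} 32, 151--159.
\item Shamir, A. (1979). How to share a secret. \emph{Communications of the ACM} 22, 612--613.
\item Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}.
\item Vadhan, S. and Zheng, C. J. (2013). A uniform min-max theorem with applications in cryptography. \emph{CRYPTO}.
\item Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing} 46, 429--455.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27, 1564--1599.
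\item Zhou, G. and Yu, X. (2026). From imbalance to evidence: Deep nonparametric testing for complex data under severe sample imbalance. arXiv:2610.12946.
\end{list}

\end{document}
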